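\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\allowdisplaybreaks

\begin{document}
\title{When Gradients Become Rank One:\\ Near-Duplicate Inputs and Rank Collapse in Wide ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memory-efficient optimizers such as GaLore and AdaRankGrad rest on the premise that layer gradients lose rank as training proceeds. The arguments given for this premise treat the rest of the network as frozen. We study it for ReLU networks of any fixed depth with all layers trained, using full-batch gradient descent on the squared loss in the kernel regime, where the width tends to infinity first. We identify a mechanism for rank collapse: the residual localizes on near-duplicate inputs, and each unresolved pair contributes one rank-one term to the gradient of every hidden layer. For noisy labels this gives a formula for the singular values of the gradient, with an error bound independent of the input dimension. For $N$ random inputs on a fixed $D$-dimensional manifold, the fraction of gradient energy outside the top singular direction eventually falls below $N^{-1/(2D)}\log N$, whatever the labels. With noisy labels, the collapse happens at time of order $N^{2/D}$ and is described by an explicit Poisson process. In contrast, for uniform inputs on the sphere in $\R^d$ with $N=d^{\alpha+o(1)}$, $\alpha$ not an integer, and at least two hidden layers, a constant fraction of the energy eventually stays outside every subspace of bounded dimension. Rank collapse therefore depends on the geometry of the data, and does not follow from convergence alone.
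\end{abstract}

\section{Introduction}

The optimizer state accounts for a large share of the memory used to train a neural network. One way to shrink it is to project the gradient of each weight matrix onto a few singular directions, and to store moments only for the projection. GaLore \cite{galore} does this with a fixed rank. AdaRankGrad \cite{adarank} selects the smallest rank that retains a given fraction of the gradient's energy, and reports that this rank falls during training. How much memory such a method can save depends on a basic question: when, why and how fast does the gradient lose rank?

Lemma 1 of \cite{adarank} offers an answer. It asserts that in every reversible network, a class that includes ReLU networks, the fraction of energy outside the top singular direction decays exponentially. The argument follows \cite{galore} and models the gradient of a layer $W$ as $\frac1N\sum_i(A_i-B_iWC_i)$ with constant matrices $A_i,B_i,C_i$. In this model the gradient aligns with the slowest eigenspace of a linear map. But nothing forces that eigenspace to consist of rank-one matrices. With a single term, $B=\operatorname{diag}(1,1,2)$, $C=I$ and a small step size, the normalized gradient generically tends to a matrix of rank two. What has to be understood is the shape of the slowest modes of an actual network.

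\paragraph{Our approach and theoretical results.}
We determine these modes for wide ReLU networks with all layers trained. Throughout, training is full-batch gradient descent on the squared loss. The inputs are unit vectors with inner products at least $-1/2$, and the width tends to infinity before the sample size $N$ does.

Two inputs at a small angle $\delta$ are distinguished mainly by the few neurons that are active on only one of them. The difference of their residuals therefore takes time of order $1/\delta$ to decay. Since the two inputs have almost the same activations, this difference produces an almost rank-one gradient. We prove that such pairs govern the end of training, with the following consequences.
\begin{enumerate}
\item For any labels and any input dimension, one sufficiently close pair makes the gradients of all hidden layers asymptotically close to rank one. The surviving direction is the activation vector of that pair (Theorem~\ref{thm:one}).
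\item For noisy labels, the singular values of the gradient at time $t$ are those of a weighted matrix of activations of the pairs at angle about $1/t$, up to an explicit error (Theorem~\ref{thm:pair}). For well-spread pairs whose angles follow a power law, the rank selected by an energy threshold decays as a power of $t$ (Corollary~\ref{cor:power}).
\item Random samples from a fixed $D$-dimensional manifold contain such pairs, so collapse occurs. For noisy labels, its time scale is exactly $N^{2/D}$ (Theorem~\ref{thm:low}).
\item For $d^{\alpha+o(1)}$ uniform samples from the sphere in $\R^d$, with $\alpha$ not an integer and at least two hidden layers, collapse fails in every hidden layer (Theorem~\ref{thm:high}). In particular, the conclusion of \cite[Lemma 1]{adarank} is false for trained ReLU networks in general.
\end{enumerate}

\begin{table}[htb]
\centering\small
\caption{The gradient of a hidden layer for random inputs. Here $\kappa_r$ is the fraction of its energy outside the top $r$ singular directions, and $r$ is fixed.}
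\medskip
\begin{tabular}{llll}
\hline
Inputs & Labels & Time & Gradient\\
\hline
$D$-manifold & noisy & $N^{1/D+\epsilon}\le t\ll N^{2/D}$ & deterministic spectrum\\
$D$-manifold & noisy & $t\asymp N^{2/D}$ & Poisson sum of rank-one terms\\
$D$-manifold & noisy & all $t\gg N^{2/D}$ & $\kappa_1\to0$\\
$D$-manifold & any & $t\to\infty$ & $\kappa_1\le N^{-1/(2D)}\log N$\\
Sphere, as in item 4 & any & $t\to\infty$ & $\kappa_r\ge\varepsilon_0$ for every $r$\\
\hline
\end{tabular}
\end{table}

\section{Related Work and Background}

\paragraph{Low-rank gradients.}
For two-layer networks, Ba et al.\ \cite{ba} show that the first gradient step is close to rank one. Sonthalia, Murray and Mont\'ufar \cite{smm} obtain a rank-two approximation for spiked data, under the assumption that the residual is spread over the sample. Our mechanism operates in the opposite situation, where the residual is concentrated. Xu et al.\ \cite{xu} find low-dimensional training dynamics for smooth activations. On the negative side, Davis and Drusvyatskiy \cite{dd} show that the nuclear rank of the gradient can grow with the dimension in random feature models, and Thomas \cite{thomas} measures a flat spectral tail in the gradients of language models. We know of no earlier proof of late-time collapse to rank one in a deep nonlinear network with all layers trained, nor of its time scale.

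\paragraph{Small eigenvalues of the tangent kernel.}
The training of wide networks is described by the neural tangent kernel \cite{jacot,lee,als}. It is known that a close pair of inputs forces a small eigenvalue \cite{kmm,ml}. Lower bounds on the smallest eigenvalue appear in \cite{os,nmm,kmm}. We borrow from \cite{os,nmm} the idea that high entrywise powers of a Gram matrix are nearly diagonal. Eigenvalue bounds do not determine the rank of the gradient, however. That requires identifying the slow eigenvectors, with an error that is small compared with their own very small gradients.

\paragraph{Random kernel matrices.}
In high dimension, we use the harmonic decomposition and the reduction of closed walks from Ghorbani et al.\ \cite{gmmm}. The semicircle law for such matrices is known \cite{cs,ly}. We need a version at every coordinate, which then constrains the eigenvectors at the lower edge of the spectrum. Testing eigenvectors against Chebyshev polynomials is a familiar device for regular graphs \cite{bl}.

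\paragraph{Wide ReLU networks.}
The inputs $x_1,\dots,x_N\in\R^d$, $N\ge3$, are distinct unit vectors with
\[
s_{ij}=\langle x_i,x_j\rangle\ge-\tfrac12,\qquad \theta_{ij}=\arccos s_{ij}.
\]
The lower bound holds, for example, after appending a bias coordinate by $x\mapsto(x,1)/\sqrt2$. The network has $L\ge1$ hidden layers of width $m$:
\[
h_0=x,\qquad z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=\sqrt{2/m}\,\max(z_\ell,0),\qquad f(x)=W_{L+1}h_L\in\R .
\]
The initial weights are independent standard Gaussians, independent of the data. All weights are trained by gradient descent on $\frac12\sum_i(f(x_i)-y_i)^2$, with the derivative of the ReLU at zero set to zero. The step size satisfies $0<\eta\le 1/(2(L+1)N)$ and does not depend on $m$. The \emph{time} $t$ is $\eta$ times the number of steps. With $u_i(t)=f(x_i)-y_i$ and $b_\ell=\partial f/\partial z_\ell$, the gradient of layer $\ell\in\{1,\dots,L\}$ is
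\begin{equation}\label{eq:grad}
G_\ell(t)=\sum_{i=1}^N u_i(t)\,b_\ell(x_i)\,h_{\ell-1}(x_i)^\top .
\end{equation}
Let $\psi(s)=\frac1\pi\big(\sqrt{1-s^2}+(\pi-\arccos s)s\big)$. The limiting forward, backward and tangent kernels are
\[
H_0(s)=s,\quad H_\ell=\psi\circ H_{\ell-1},\qquad B_\ell=\prod_{j=\ell}^L\psi'\circ H_{j-1},\qquad k=H_L+\sum_{\ell=1}^LB_\ell H_{\ell-1}.
\]
We write $F[X]$ for the matrix $(F(s_{ij}))_{ij}$ and put $K=k[X]$. Finally, set
\[
c_\ell=\frac{L-\ell+1}{\pi},\qquad c=\sum_{\ell=1}^Lc_\ell=\frac{L(L+1)}{2\pi},\qquad w(z)=ze^{-2cz}.
\]
An event holds \emph{with high probability} if $\lim_{N\to\infty}\liminf_{m\to\infty}$ of its probability is one. Convergence in probability and in law as $N\to\infty$ refer to the same order of limits.

\section{Main Results}

All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Theoretical Motivation: A Close Pair Gives a Rank-One Gradient}

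We measure rank by the energy criterion used in \cite{adarank}.

\begin{definition}[Energy rank]
For a nonzero matrix $G$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let
\[
\kappa_r(G)=\frac{\sum_{j>r}\sigma_j^2}{\sum_j\sigma_j^2},\qquad \rank_\varepsilon(G)=\min\{r:\kappa_r(G)\le\varepsilon\}.
\]
\end{definition}

\begin{definition}[Pairs and crowded inputs]
Given $\rho\in(0,1]$, join two inputs if their angle is less than $\rho$. A \emph{$\rho$-pair} is a connected component $p=\{i,j\}$, $i<j$, with exactly two points. We write $\delta_p=\theta_{ij}$, $x_p=x_i$ and $a_p=(e_i-e_j)/\sqrt2\in\R^N$. An input is \emph{crowded} if its component has at least three points, and $M_\rho$ is the number of crowded inputs.
\end{definition}

If the residual equals $a_p$, then \eqref{eq:grad} reads, with layer indices omitted,
\begin{equation}\label{eq:dipole}
\sqrt2\,G=\big(b(x_i)-b(x_j)\big)h(x_i)^\top+b(x_j)\big(h(x_i)-h(x_j)\big)^\top .
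\end{equation}
The second term has norm of order $\delta_p$. The first has norm of order $\sqrt{\delta_p}$, because a fraction of order $\delta_p$ of the neurons switch between the two inputs. So $G$ is nearly rank one. Our first theorem shows that training leads to this situation.

\begin{theorem}[Asymptotically near rank one]\label{thm:one}
Suppose that the two smallest of the angles $\theta_{ij}$, $i<j$, satisfy $\delta_1<\delta_2$, and let $\gamma=\min\{1,\delta_2/\delta_1-1\}$. Let $\rho\in(0,1]$ satisfy $M_\rho=0$. Let $\Pi_\ell(t)$ be the orthogonal projection onto the line spanned by $h_{\ell-1}(x_p)$, where $p$ is the closest pair. There is $C=C(L)$ such that, for any labels, with probability tending to one as $m\to\infty$, every hidden layer satisfies
\[
\limsup_{t\to\infty}\kappa_1(G_\ell(t))\le\limsup_{t\to\infty}\frac{\|G_\ell(t)-G_\ell(t)\Pi_\ell(t)\|_F^2}{\|G_\ell(t)\|_F^2}\le C\,\frac{\delta_1\sqrt{\log(N/\delta_1)}}{\gamma\rho}.
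\]
\end{theorem}

One may always take $\rho=\min\{1,\delta_2\}$. Hence adding a sufficiently close copy of one input to any dataset makes the bound as small as desired. The freedom to take $\rho\gg\delta_2$ is needed for random data, where several pairs are almost equally close.

\subsection{The Gradient Spectrum During Training}

To describe finite times we need a model for the labels. We call them \emph{noisy} if
\[
y=y^*+\varsigma\xi,\qquad (y^*)^\top K^{-1}y^*\le R^2 .
\]
Here $\varsigma>0$ and $R$ are fixed, and $\xi\sim N(0,I_N)$ is independent of everything else. The condition on $y^*$ holds if $y_i^*=f^*(x_i)$ for a function of norm at most $R$ in the reproducing kernel Hilbert space of $k$. For distinct $\rho$-pairs, the variables $\xi_p=\langle\xi,a_p\rangle$ are independent standard Gaussians.

\begin{theorem}[Pair law]\label{thm:pair}
There are constants $C_0=C_0(L)$ and $C=C(L,R,\varsigma)$ with the following property. Fix any inputs and let the labels be noisy. Let $t\ge2$, $\Lambda=\log(Nt)$ and $C_0\Lambda^{3/2}/t\le\rho\le1$. Let $P$ be the set of $\rho$-pairs with $\delta_p<2\Lambda/(ct)$, and let $Z_\ell$ be the matrix with columns
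\[
\sqrt{w(t\delta_p)}\;\xi_p\;h_{\ell-1}(x_p),\qquad p\in P .
\]
Put $\mathcal E=M_\rho+(1+|P|)\Lambda^{5/2}/(t\rho)$. Then for every hidden layer and every $A>0$,
\[
\limsup_{m\to\infty}\Prob\bigg(\sum_j\Big(\frac{\sqrt t}{\varsigma\sqrt{c_\ell}}\,\sigma_j(G_\ell(t))-\sigma_j(Z_\ell)\Big)^2\ge A\,\mathcal E\bigg)\le\frac CA .
\]
\end{theorem}

At infinite width $\E\|Z_\ell\|_F^2=\sum_{p\in P}w(t\delta_p)$, which is a smoothed count of the pairs at angle about $1/t$. The theorem determines the normalized spectrum whenever $\mathcal E$ is small compared with this count. The next statement shows that the resulting loss of rank can be gradual over many orders of magnitude.

\begin{cor}[Power-law decay of the rank]\label{cor:power}
Fix $D>0$ and $b\in(0,1]$. Suppose that the inputs form $N/2$ disjoint pairs with angles $\delta_p=\delta_1p^{1/D}\le b/4$, $p=1,\dots,N/2$, and that the Gram matrix of the representatives $x_p$ is at least $bI$. Let the labels be noisy. Suppose that $t\ge(\log N)^{D+3}$, and that $n_t=(\delta_1t)^{-D}$ satisfies $n_t\le N/2$ and $n_t\to\infty$. Then for every sufficiently small fixed $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, with high probability, every hidden layer satisfies
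\[
n_t/8\le\rank_\varepsilon(G_\ell(t))\le C_\varepsilon n_t .
\]
\end{cor}

\subsection{Low-Dimensional Data: The Time of Collapse}

Let $\mathcal M$ be a fixed compact smooth submanifold of the unit sphere, without boundary and of dimension $D\ge1$, on which $\langle x,x'\rangle\ge-1/2$. Let $\varphi$ be a continuous probability density on $\mathcal M$, and let $v_D$ be the volume of the unit ball of $\R^D$. Let $\bar h$ be a Hilbert space feature map with $\langle\bar h(x),\bar h(x')\rangle=H_{\ell-1}(\langle x,x'\rangle)$.

\begin{theorem}[Collapse at time $N^{2/D}$]\label{thm:low}
Draw the inputs independently from $\varphi$. Fix the depth, a hidden layer $\ell$ and an integer $r\ge1$.
\begin{enumerate}
\item[(a)] For any labels, with high probability, $\limsup_{t\to\infty}\kappa_1(G_\ell(t))\le N^{-1/(2D)}\log N$.
\end{enumerate}
If the labels are noisy, then the following also hold.
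\begin{enumerate}
\item[(b)] If $N^{1/D+\epsilon}\le t=o(N^{2/D})$ for some fixed $\epsilon>0$, then $\kappa_r(G_\ell(t))\to\kappa_r(\Sigma^{1/2})$ in probability, where
\[
\Sigma=\int_{\mathcal M}\bar h(x)\otimes\bar h(x)\,\varphi(x)^2\,dx .
\]
This limit is positive if $r=1$ or $\ell\ge2$.
\item[(c)] If $t/N^{2/D}\to s\in(0,\infty)$, then $\kappa_r(G_\ell(t))\to\kappa_r(\Sigma_s^{1/2})$ in law, where
\[
\Sigma_s=\sum_n w(sz_n)\,\xi_n^2\;\bar h(X_n)\otimes\bar h(X_n).
\]
Here $\{(z_n,X_n)\}$ is a Poisson process on $(0,\infty)\times\mathcal M$ with intensity $\frac12Dv_Dz^{D-1}\varphi(x)^2\,dz\,dx$, and the $\xi_n$ are independent standard Gaussians.
\item[(d)] If $t_N/N^{2/D}\to\infty$, then $\sup_{t\ge t_N}\kappa_1(G_\ell(t))\to0$ in probability.
\end{enumerate}
\end{theorem}

\subsection{High-Dimensional Data: No Collapse}

Polynomially many uniform points on a high-dimensional sphere contain no close pair. In the following setting, the slowest mode is spread over the sample and the conclusion reverses.

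\begin{theorem}[Unbounded asymptotic rank]\label{thm:high}
Fix $L\ge2$ and a non-integer $\alpha>0$. Draw $N=d^{\alpha+o(1)}$ inputs independently and uniformly from the unit sphere in $\R^d$, and let $d\to\infty$. There is $\varepsilon_0=\varepsilon_0(\alpha,L)>0$ such that, for any labels and every fixed $r$, with high probability,
\[
\liminf_{t\to\infty}\kappa_r(G_\ell(t))\ge\varepsilon_0\qquad\text{for all }\ell=1,\dots,L .
\]
\end{theorem}

\section{Discussion}

The picture proposed in \cite{adarank}, a gradual loss of rank that ends near rank one, does occur in deep ReLU networks. In the regime studied here it reflects the last stage of fitting, in which fewer and fewer pairs of similar examples remain unresolved. The same network and optimizer show no collapse on the data of Theorem~\ref{thm:high}, and one added near-duplicate restores it. A small energy rank therefore need not indicate a simple learning problem: in Theorem~\ref{thm:one}, the dominant subspace is the activation of a single training example.

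Our results concern the trajectory of plain full-batch gradient descent with scalar output and squared loss. They do not cover minibatches, Adam, projected updates or feature learning, and they give no quantitative bound on the required width. The proof of collapse uses the jump in the derivative of the ReLU. It also remains open where the transition between Theorems~\ref{thm:low} and~\ref{thm:high} lies when the sample size grows faster than every power of the dimension.

\appendix
\section{Proofs}\label{sec:proofs}

The constant $C$ may change from line to line and depends only on the fixed parameters of the statement being proved. We write $\|u\|_K^2=u^\top Ku$, and $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of $K$. Since $\sqrt{\kappa_r(G)}$ is the distance from $G/\|G\|_F$ to the matrices of rank at most $r$,
\begin{equation}\label{eq:perturb}
\big|\sqrt{\kappa_r(G)}-\sqrt{\kappa_r(G')}\big|\le2\|G-G'\|_F/\|G'\|_F .
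\end{equation}

\subsection{Reduction to Infinite Width}

We have $\psi(0)=1/\pi$ and $\psi'(s)=\frac12+\frac1\pi\arcsin s$. So the Taylor coefficients of $\psi$ are nonnegative, and they are positive in degree one and in all even degrees. It follows that $H_\ell$, $B_\ell$ and $k$ have nonnegative summable coefficients, with $H_\ell(1)=B_\ell(1)=1$ and $k(1)=L+1$. Moreover:
\begin{itemize}
\item the linear coefficient of $H_\ell$ is at least $2^{-\ell}$;
\item $B_\ell$ has positive coefficients in all odd degrees;
\item $H_L$ has positive coefficients in all even degrees, and in all degrees if $L\ge2$.
\end{itemize}
The last fact holds because $\psi\circ\psi$ dominates a positive multiple of $\psi^2$ coefficientwise. The matrices $(s_{ij}^q)_{ij}$ are positive semidefinite and tend to $I$ as $q\to\infty$. Hence $H_L[X]$, $(B_\ell H_{\ell-1})[X]$ and $K$ are positive definite.

To a series $F=\sum_qF_qs^q$ with $F_q\ge0$, associate the feature map $x\mapsto\bigoplus_q\sqrt{F_q}\,x^{\otimes q}$. Fix $\ell$, let $\bar b$ and $\bar h$ be the feature maps of $B_\ell$ and $H_{\ell-1}$, and define the operator
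\[
\Gamma(u)=\sum_iu_i\,\bar b(x_i)\otimes\bar h(x_i).
\]
For $u\ne0$,
\begin{equation}\label{eq:contract}
0<\|\Gamma(u)\|_F^2=u^\top(B_\ell H_{\ell-1})[X]\,u\le\|u\|_K^2 .
\end{equation}

The first two parts of the next lemma are the usual linearization of wide networks \cite{lee,als}. The third controls the direction of the residual after its norm has become arbitrarily small.

\begin{lem}\label{lem:width}
Fix the inputs and labels, and put $\bar u(t)=(I-\eta K)^{t/\eta}u(0)$. As $m\to\infty$:
\begin{enumerate}
\item[(i)] The Gram matrices of $(h_\ell(x_i))_i$ and $(b_\ell(x_i))_i$ tend to $H_\ell[X]$ and $B_\ell[X]$ in probability, uniformly over all $t$.
\item[(ii)] $u(0)$ tends in law to $f_0-y$, where $f_0\sim N(0,H_L[X])$. For each fixed $t$, $u(t)-\bar u(t)\to0$ in probability.
\item[(iii)] $\limsup_{t\to\infty}\operatorname{dist}\big(u(t)/\|u(t)\|,\ker(K-\lambda_1)\big)\to0$ in probability. If $\lambda_1$ is simple, then also $\sup_t\big\|u(t)/\|u(t)\|-\bar u(t)/\|\bar u(t)\|\big\|\to0$ in probability.
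\end{enumerate}
\end{lem}

\begin{proof}
Write $b_\ell=D_\ell g_\ell$, where $D_\ell$ is the diagonal matrix of active neurons, $g_\ell=\sqrt{2/m}\,W_{\ell+1}^\top b_{\ell+1}$ and $b_{L+1}=1$. We use three facts about initialization, all given by the master theorem of \cite{yang}. The Gram matrices converge to the stated limits. The empirical law of the coordinates of $z_\ell(x_i)$ tends to $N(0,1)$. Finally, $m\|g_\ell(x_i)\|_4^4$ is bounded in probability. In addition, $\|W_\ell\|\le3\sqrt m$ with probability tending to one. Conditioning on the hidden layers gives the limit law of $u(0)$.

Consider all weights in a Euclidean ball of fixed radius around the initial weights. The following estimates are uniform over this ball. By forward induction, $z_\ell(x_i)$ moves by $O(1)$ and $h_\ell(x_i)$ by $O(m^{-1/2})$. For every $\epsilon>0$, at most $O(\epsilon^{-2})$ coordinates of $z_\ell(x_i)$ with initial magnitude above $\epsilon$ can change sign. Hence only $o(m)$ entries of $D_\ell$ change. By Cauchy--Schwarz and the fourth moment bound, the initial $g_\ell$ has norm $o(1)$ on these entries. Backward induction now shows that $b_\ell(x_i)$ moves by $o(1)$.

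So the Jacobian of $(f(x_i))_i$ changes by $o(1)$ over the ball. Along a segment the network is piecewise polynomial, and the chain rule holds at all but finitely many points. Integrating along one step gives
\begin{equation}\label{eq:step}
\|u(t+\eta)-(I-\eta K)u(t)\|\le\epsilon_m\|u(t)\|,\qquad\epsilon_m\to0,
\end{equation}
with probability tending to one, as long as the iterates remain in the ball. Since $0\prec\eta K\preceq I/2$, the residual then decays geometrically without vanishing. The sum of the step lengths is at most a constant, independent of the radius, times $\|u(0)\|$. For a large radius, induction therefore keeps all iterates in the ball with probability arbitrarily close to one. This proves (i) and (ii).

For (iii), we may assume that $K$ is not a multiple of $I$. Let $\Pi$ project onto $\ker(K-\lambda_1)$, and let $\mu>\mu'$ be the two largest distinct eigenvalues of $I-\eta K$. Fix $\epsilon\in(0,1)$. By \eqref{eq:step}, the cone $\|(I-\Pi)u\|\le\epsilon\|\Pi u\|$ is invariant as soon as
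\[
\mu'\epsilon+2\epsilon_m\le\epsilon(\mu-2\epsilon_m),
\]
which holds for large $m$. Almost surely $\Pi(f_0-y)\ne0$. So by (ii), $u(T)$ and $\bar u(T)$ lie in the cone at a large fixed time $T$, with probability arbitrarily close to one. This gives the first claim. If $\lambda_1$ is simple, \eqref{eq:step} also preserves the sign of $\Pi u$ within the cone. The two normalized residuals thus differ by $O(\epsilon)$ after time $T$, and by $o(1)$ before it.
\end{proof}

The singular values of \eqref{eq:grad} are continuous functions of the residual and the two Gram matrices. The ratios $\kappa_r$, and the ratio in Theorem~\ref{thm:one}, depend on the residual only through its direction. By \eqref{eq:contract} and compactness, they are uniformly continuous in that direction and in the Gram matrices near their limits. It therefore suffices to study $\Gamma(v)$ for unit $v\in\ker(K-\lambda_1)$ when $t\to\infty$. At finite times it suffices to study $\Gamma(\bar u(t))$ with $\bar u(0)=f_0-y$.

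\subsection{A Block-Diagonal Lower Bound on the Kernel}

Since $\psi(\cos\theta)=\cos\theta+O(\theta^3)$, induction gives $\arccos H_\ell(\cos\theta)=\theta+O(\theta^2)$. As $\psi'(\cos\theta)=1-\theta/\pi$, we obtain
\begin{equation}\label{eq:local}
\begin{gathered}
1-H_\ell(\cos\theta)=O(\theta^2),\qquad 1-B_\ell(\cos\theta)=c_\ell\theta+O(\theta^2),\\
k(1)-k(\cos\theta)=c\theta+O(\theta^2).
\end{gathered}
\end{equation}
Given $\rho\in(0,1]$ and a tolerance $\zeta\in(0,1)$, put
\[
Q=\big\lceil2\rho^{-2}\log((L+1)N/\zeta)\big\rceil .
\]
For $F=k$ or $F=B_\ell$, split $F=F_\le+F_>$ into the terms of degree at most $Q$ and the rest. By \eqref{eq:local}, $F(1)-F(1-1/Q)\le C/\sqrt Q$. Also $1-(1-1/Q)^q\ge q/(2Q)$ for $q\le Q$. Hence $\sum_{q\le Q}qF_q\le C\sqrt Q$, and so
\begin{equation}\label{eq:lowpart}
0\le F_\le(1)-F_\le(\cos\theta)\le C\theta^2\sqrt Q .
\end{equation}
If $i$ and $j$ lie in different components at radius $\rho$, then $|s_{ij}|\le\max\{\cos\rho,\frac12\}\le e^{-\rho^2/2}$. Therefore
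\begin{equation}\label{eq:highpart}
|F_>(s_{ij})|\le\zeta/N .
\end{equation}
The low degrees thus barely distinguish the two points of a close pair, and the high degrees barely couple different components.

\begin{lem}\label{lem:block}
There is a symmetric matrix $A$, block diagonal over the components, with $-\zeta I\preceq A\preceq K$ and the following properties.
\begin{enumerate}
\item[(i)] For each $\rho$-pair, $Aa_p=(\omega_p-\beta_p)a_p$, where
\[
\omega_p=a_p^\top Ka_p=c\delta_p+O(\delta_p^2),\qquad0\le\beta_p\le C\delta_p^2\sqrt Q+\zeta .
\]
\item[(ii)] Let $\delta\in(0,1]$. Apart from the eigenvalues in (i) with $\delta_p<\delta$, all eigenvalues of the blocks of size one or two are at least $c\delta-C\delta^2\sqrt Q-\zeta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $A+\zeta I$ be the block-diagonal part of $k_>[X]$, which is positive semidefinite. By \eqref{eq:highpart}, the discarded part has norm at most $\zeta$. Hence $A\preceq k_>[X]\preceq K$.

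A block of size one has eigenvalue $k_>(1)-\zeta$. A pair has eigenvalues $k_>(1)\pm k_>(\cos\delta_p)-\zeta$, where the minus sign belongs to $a_p$. This gives (i) with $\beta_p=k_\le(1)-k_\le(\cos\delta_p)+\zeta$. Since $k_>$ is nonnegative and increasing on $[0,1]$, all eigenvalues in (ii) are at least $k_>(1)-k_>(\cos\delta)-\zeta$. Now apply \eqref{eq:local} and \eqref{eq:lowpart}.
\end{proof}

\begin{lem}\label{lem:orth}
There are orthonormal vectors $o_p$, indexed by the $\rho$-pairs, such that
\[
\big\|\Gamma(a_p)-\sqrt{c_\ell\delta_p}\;o_p\otimes\bar h(x_p)\big\|_F^2\le C\big(\delta_p^2\sqrt Q+\zeta\big).
\]
\end{lem}

\begin{proof}
For $p=\{i,j\}$, let $d_p$ be the component of $(\bar b(x_i)-\bar b(x_j))/\sqrt2$ in degrees above $Q$. By \eqref{eq:dipole}, \eqref{eq:local} and \eqref{eq:lowpart},
\[
\|\Gamma(a_p)-d_p\otimes\bar h(x_p)\|_F^2\le C\delta_p^2\sqrt Q,\qquad\big|\|d_p\|^2-c_\ell\delta_p\big|\le C\delta_p^2\sqrt Q .
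\]
Let $S$ be the Gram matrix of the $d_p$, and let $S_0$ be its diagonal part. There are at most $N/2$ pairs, so \eqref{eq:highpart} gives $\|S-S_0\|\le\zeta$. For positive semidefinite matrices, $\|S^{1/2}-S_0^{1/2}\|\le\|S-S_0\|^{1/2}$ \cite{bhatia}. Write the operator with columns $d_p$ in polar form $OS^{1/2}$, where $O$ has orthonormal columns $o_p$. Then $\|d_p-\|d_p\|o_p\|^2\le\zeta$. Finally, use $(\sqrt a-\sqrt b)^2\le|a-b|$ to replace $\|d_p\|$ by $\sqrt{c_\ell\delta_p}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

Let $E=\delta_1\sqrt{\log(N/\delta_1)}/(\gamma\rho)$. We may assume that $E$ is below a small constant depending on $L$, since otherwise the claim is trivial. Then $2\delta_1<\rho$, so the closest pair $p$ is a $\rho$-pair. Take $\zeta=\delta_1^2$. This gives $\delta_1^2\sqrt Q+\zeta\le CE\gamma\delta_1$.

Apply Lemma~\ref{lem:block} with $\delta=(1+\gamma)\delta_1\le\delta_2$. One eigenvalue of $A$ is $\omega_p-\beta_p=c\delta_1+O(E\gamma\delta_1)$. All others are at least $c(1+\gamma)\delta_1-CE\gamma\delta_1$. As $K\succeq A$ and $a_p^\top Ka_p=\omega_p$,
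\[
\omega_p-\beta_p\le\lambda_1\le\omega_p,\qquad\lambda_2-\lambda_1\ge c\gamma\delta_1/2 .
\]
In particular, $\lambda_1$ is simple. Let $v$ be a unit eigenvector for it, and write $a_p=\langle a_p,v\rangle v+a^\perp$. Then $(a^\perp)^\top(K-\lambda_1)a^\perp=\omega_p-\lambda_1\le\beta_p$. Consequently
\begin{equation}\label{eq:ground}
\|a^\perp\|_K^2\le\Big(1+\frac{\lambda_1}{\lambda_2-\lambda_1}\Big)\beta_p\le CE\delta_1 .
\end{equation}
By \eqref{eq:contract} and Lemma~\ref{lem:orth},
\begin{equation}\label{eq:groundgrad}
\big\|\langle a_p,v\rangle\Gamma(v)-\sqrt{c_\ell\delta_1}\;o_p\otimes\bar h(x_p)\big\|_F^2\le CE\delta_1 .
\end{equation}
The rank-one term has squared norm $c_\ell\delta_1$. So the fraction of the energy of $\Gamma(v)$ outside the right direction $\bar h(x_p)$ is at most $CE$. Lemma~\ref{lem:width} transfers this bound to large finite width, at the cost of doubling $C$. \qed

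\subsection{Proof of Theorem~\ref{thm:pair}}

Take $\zeta=t^{-2}$ and $\delta=2\Lambda/(ct)$, so that $\sqrt Q\le C\sqrt\Lambda/\rho$. If $C_0$ is large, then $\delta<\rho$ and $\delta\sqrt Q$ is below any prescribed constant. Put $\beta=\Lambda^{5/2}/(t^2\rho)\ge t^{-2}$. For $p\in P$, Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:beta}
\beta_p\le C\beta,\qquad\beta_p\le\tfrac12(\omega_p+1/t).
\end{equation}
It also shows that all but at most $M_\rho$ of the remaining eigenvalues of $A$ are at least $\Lambda/t-\zeta$.

Let $g(\lambda)=(1-\eta\lambda)^{t/\eta}$, so that $\bar u(t)=g(K)(f_0-y^*-\varsigma\xi)$. On $[0,1/\eta]$ the function $g$ is convex and decreasing, with $0\le g(\lambda)\le e^{-t\lambda}$ and $|g'|\le t$. We treat separately the noise along the pairs, the remaining noise, and $f_0-y^*$.

\paragraph{Step 1: each pair decays at its own rate.}
By convexity, a chord of $g$ with one endpoint at $\lambda$ has slope at most $(g(0)-g(\lambda))/\lambda\le1/\lambda$ in absolute value. Put $z=1/t$. Since $\min\{t,1/\lambda\}\le2/(\lambda+z)$,
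\[
\lambda\big(g(\lambda)-g(\omega_p)\big)^2\le4\,\frac{(\lambda-\omega_p)^2}{\lambda+z}.
\]
Integrate against the spectral measure of $K$ at $a_p$, whose mean is $\omega_p$. As $K+z\succeq A+z\succ0$, we have $(K+z)^{-1}\preceq(A+z)^{-1}$. Therefore
\begin{align*}
\|(g(K)-g(\omega_p))a_p\|_K^2&\le4\Big[(\omega_p+z)^2\,a_p^\top(K+z)^{-1}a_p-(\omega_p+z)\Big]\\
&\le\frac{4(\omega_p+z)\beta_p}{\omega_p+z-\beta_p}\le8\beta_p,
\end{align*}
where the last step uses \eqref{eq:beta}. Next, $g(\omega_p)=e^{-t\omega'}$ with $\omega'=c\delta_p+O(\delta_p^2)$. The same chord bound, applied to $e^{-t\lambda}$, gives $|g(\omega_p)-e^{-ct\delta_p}|\le C\delta_p$. Hence
\begin{equation}\label{eq:s1}
\|g(K)a_p-e^{-ct\delta_p}a_p\|_K^2\le C\beta .
\end{equation}

\paragraph{Step 2: the remaining noise.}
Let $\Pi$ project onto the span of $\{a_p:p\in P\}$. By monotonicity of eigenvalues, $\tr e^{-tK}\le\tr e^{-tA}$. By Jensen's inequality, $a_p^\top e^{-tK}a_p\ge e^{-t\omega_p}$. Using $A\succeq-\zeta I$ and $e^{t\zeta}\le2$, we get
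\begin{align*}
\tr\big((I-\Pi)e^{-tK}\big)&\le2M_\rho+2Ne^{-\Lambda}+\sum_{p\in P}\big(e^{-t(\omega_p-\beta_p)}-e^{-t\omega_p}\big)\\
&\le2M_\rho+\frac2t+Ct|P|\beta .
\end{align*}
Since $\lambda g(\lambda)^2\le e^{-t\lambda}/t$, it follows that
\begin{equation}\label{eq:s2}
\E\|g(K)(I-\Pi)\xi\|_K^2\le C\mathcal E/t .
\end{equation}

\paragraph{Step 3: the signal and the initial function.}
The covariance of $f_0$ is $H_L[X]\preceq K$, and $\lambda^2g(\lambda)^2\le e^{-t\lambda}/t^2$. Also $\tr e^{-tA}\le2(M_\rho+|P|+1)$. Thus
\begin{equation}\label{eq:s3}
\E\|g(K)(f_0-y^*)\|_K^2\le\tr\big(K^2g(K)^2\big)+R^2\|Kg(K)\|^2\le\frac{\tr e^{-tA}+R^2}{t^2}\le\frac{C\mathcal E}t .
\end{equation}

\paragraph{Step 4: the gradient.}
We have $\Pi\xi=\sum_{p\in P}\xi_pa_p$. The $\xi_p$ are independent and centered, so the errors \eqref{eq:s1} add in mean square. Together with \eqref{eq:s2} and \eqref{eq:s3}, this gives
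\begin{equation}\label{eq:residual}
\E\Big\|\bar u(t)+\varsigma\sum_{p\in P}e^{-ct\delta_p}\xi_pa_p\Big\|_K^2\le\frac{C\mathcal E}t .
\end{equation}
Apply \eqref{eq:contract} and Lemma~\ref{lem:orth}, again adding the errors in mean square:
\begin{equation}\label{eq:pairlaw}
\E\Big\|\frac{\sqrt t}{\varsigma\sqrt{c_\ell}}\,\Gamma(\bar u(t))+\sum_{p\in P}\sqrt{w(t\delta_p)}\,\xi_p\;o_p\otimes\bar h(x_p)\Big\|_F^2\le C\mathcal E .
\end{equation}
Let $\bar Z$ be $Z_\ell$ with $\bar h$ in place of $h_{\ell-1}$. Since the $o_p$ are orthonormal, the sum in \eqref{eq:pairlaw} has the same singular values as $\bar Z$. Mirsky's inequality \cite{bhatia} states that $\sum_j(\sigma_j(G)-\sigma_j(G'))^2\le\|G-G'\|_F^2$. By Lemma~\ref{lem:width}, the sum of squares in the theorem therefore converges in law to a variable of mean at most $C\mathcal E$. Markov's inequality completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:power}}

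The representatives are at mutual angles at least $\sqrt{2b}$. So for $\rho=b/2$, the components are exactly the given pairs. Since $|P|\le Cn_t\Lambda^D$ and $\Lambda^{D+5/2}/t\to0$, we have $\mathcal E=o(n_t)$. The weights are $w_p=w((p/n_t)^{1/D})$, and $\sum_pw_p^2\le Cn_t$. By Chebyshev's inequality, $\|\bar Z\|_F^2\asymp n_t$ with high probability. By \eqref{eq:perturb} and \eqref{eq:pairlaw}, it suffices to estimate $\kappa_r(\bar Z)$.

The sum of $w_p$ over $p>An_t$ is at most $\epsilon(A)n_t$, where $\epsilon(A)\to0$ as $A\to\infty$. Deleting these columns and applying Chebyshev's inequality again gives the upper bound.

For the lower bound, the Gram matrix of the $\bar h(x_p)$ is at least $2^{-L}bI$. Hence $\bar Z^*\bar Z\succeq2^{-L}b\operatorname{diag}(w_p\xi_p^2)$. For $n_t/2\le p\le n_t$, the pair belongs to $P$ and $w_p$ is bounded below. With high probability, at least $n_t/4$ of these pairs have $|\xi_p|\ge1/2$. So at least $n_t/4$ singular values are bounded below by a positive constant, and hence so is $\kappa_{\lfloor n_t/8\rfloor}(\bar Z)$. \qed

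\subsection{Proof of Theorem~\ref{thm:low}}

A ball of angular radius $\rho$ around $x\in\mathcal M$ has probability at most $C\rho^D$. As $\rho\to0$, this probability is $(\varphi(x)+o(1))v_D\rho^D$, uniformly in $x$. Every crowded input belongs to a connected triple, so
\begin{equation}\label{eq:triples}
\E M_\rho\le CN^3\rho^{2D}.
\end{equation}
The points $\{(N^{2/D}\theta_{ij},x_i)\}_{i<j}$ converge in law to the Poisson process in (c). This is the classical limit for short distances \cite{sb}. Indeed, the mean measures converge by the ball estimate, disjoint pairs are independent, and the expected number of overlapping pairs with both angles $O(N^{-2/D})$ is $O(1/N)$. So the Chen--Stein bound \cite{agg} tends to zero. We order the limiting points so that $0<z_1<z_2<\cdots$.

\paragraph{Part (a).}
Take $\rho=N^{-3/(2D)}(\log N)^{-1/4}$. By \eqref{eq:triples}, $M_\rho=0$ with high probability. Both $N^{2/D}\delta_1$ and $\gamma$ converge in law to positive finite limits. The quantity $E$ in the proof of Theorem~\ref{thm:one} is therefore of order $N^{-1/(2D)}(\log N)^{3/4}$ in probability, and (a) follows.

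\paragraph{Common estimates for (b) and (c).}
Put $n=N^2t^{-D}$, which is bounded below, and $\rho=N^{\epsilon/4}/t$. In case (c), take $\epsilon=1/(2D)$. This radius is admissible in Theorem~\ref{thm:pair} for large $N$. By \eqref{eq:triples}, $\E M_\rho\le CnN^{-\epsilon D/2}$. Also $\E|P|\le Cn\Lambda^D$. Hence $\E\mathcal E=o(n)$. By \eqref{eq:perturb} and \eqref{eq:pairlaw}, it suffices to find a nonzero limit for $\bar Z\bar Z^*/n$, together with its trace.

We compare $\bar Z\bar Z^*$ with the sum over all pairs,
\[
S=\sum_{i<j}w(t\theta_{ij})\,\frac{(\xi_i-\xi_j)^2}2\;\bar h(x_i)\otimes\bar h(x_i).
\]
A pair can be missing from $P$ for two reasons. If $t\theta_{ij}\ge2\Lambda/c$, then $w(t\theta_{ij})\le C\Lambda(Nt)^{-4}$. Otherwise a third input lies within $\rho$ of $x_i$ or $x_j$, which has conditional probability at most $CN\rho^D=o(1)$. Moreover, for any continuous Hilbert space valued function $F$ on $\mathcal M$,
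\begin{equation}\label{eq:mean}
t^D\,\E[w(t\theta_{12})F(x_1)]\to Dv_D\int_0^\infty w(z)z^{D-1}dz\int_{\mathcal M}F\varphi^2 .
\end{equation}
This follows by conditioning on $x_1$, integrating by parts, and using the ball estimate with dominated convergence. The positive operator $S-\bar Z\bar Z^*$ therefore has expected trace $o(n)$.

\paragraph{Part (b).}
Here $n\to\infty$. By \eqref{eq:mean}, $\E S/n$ tends to a positive multiple of $\Sigma$, and its trace tends to the same multiple of $\tr\Sigma$. Terms of $S$ with disjoint indices are independent. So its variance in Hilbert--Schmidt norm is at most
\[
C(N^2t^{-D}+N^3t^{-2D})=C(n+n^2/N)=o(n^2).
\]
The same bound holds for the variance of $\tr S$. The trace and the top $r$ eigenvalues of $S/n$ thus converge in probability, which gives the stated limit.

The range of $\Sigma$ has the same closure as the span of $\{\bar h(x):\varphi(x)>0\}$. This span has dimension at least two. For $\ell\ge2$ it is infinite dimensional, since $H_{\ell-1}[X]$ is positive definite for any distinct points of $\mathcal M$. This proves positivity.

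\paragraph{Part (c).}
Fix $A>0$. With high probability, all pairs with $N^{2/D}\theta_{ij}\le A$ belong to $P$. Their contribution to $\bar Z\bar Z^*$ converges in law, in trace norm, to the part of $\Sigma_s$ with $z_n\le A$. By the ball estimate, the expected trace of the other terms tends to zero as $A\to\infty$, uniformly in large $N$. The same is true for $\Sigma_s$. So $\bar Z\bar Z^*\to\Sigma_s$ in law, and $\Sigma_s\ne0$ almost surely.

\paragraph{Part (d).}
By part (a), with high probability $\lambda_1$ is simple, and \eqref{eq:ground} and \eqref{eq:groundgrad} hold with $E=o(1)$. Define
\[
\chi(t)=\frac{\|\bar u(t)-\langle\bar u(t),v\rangle v\|_K^2}{\|\bar u(t)\|_K^2}.
\]
This is nonincreasing in $t$, because the component along $v$ decays most slowly.

Let $t_s$ be the first time at or after $sN^{2/D}$. At this time, $t_s$ times the squared error in \eqref{eq:residual} tends to zero in probability. On the same scale, the term of the closest pair $p$ has squared $K$-norm $(c+o(1))\varsigma^2w(t_s\delta_1)\xi_p^2$. Given the inputs, the sum of the other terms has mean squared $K$-norm at most $C\sum_{p'\ne p}w(t_s\delta_{p'})$. As in (c), the ratio $\sum_{p'\ne p}w(t_s\delta_{p'})/w(t_s\delta_1)$ converges in law to
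\[
\sum_{n\ge2}\frac{z_n}{z_1}\,e^{-2cs(z_n-z_1)},
\]
which tends to zero almost surely as $s\to\infty$. Combining this with \eqref{eq:ground}, we find that $\chi(t_s)\to0$ in probability when $N\to\infty$ and then $s\to\infty$.

By \eqref{eq:groundgrad}, $\kappa_1(\Gamma(v))=o(1)$ and $\|\Gamma(v)\|_F^2\ge\lambda_1/C$. So \eqref{eq:perturb}, \eqref{eq:contract} and the monotonicity of $\chi$ give
\[
\sup_{t\ge t_s}\kappa_1\big(\Gamma(\bar u(t))\big)\le C\chi(t_s)+o(1).
\]
This inequality holds for every nonzero initial residual, and $\chi(t_s)$ is a continuous function of that residual. Lemma~\ref{lem:width}, including the uniform statement in (iii), therefore transfers it to finite width. \qed

\subsection{Proof of Theorem~\ref{thm:high}}

The main step is to show that no slowest mode has a large coordinate.

\begin{lem}\label{lem:deloc}
In the setting of Theorem~\ref{thm:high}, the maximum of $\|v\|_\infty$ over unit vectors $v\in\ker(K-\lambda_1)$ tends to zero in probability.
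\end{lem}

\begin{proof}
Below, $\epsilon$ denotes a positive constant that may decrease from line to line. We recall standard facts on spherical harmonics; see \cite{gmmm}. Let $N_j$ be the dimension of the harmonics of degree $j$. It is nondecreasing in $j$, and $N_j\asymp d^j$ for fixed $j$. Let $\Phi_j$ be the Gegenbauer polynomial with $\Phi_j(1)=1$. Then $N_j\Phi_j(\langle x,x'\rangle)$ is the kernel of the projection onto degree $j$. In particular,
\begin{equation}\label{eq:repro}
\E_x\big[\Phi_j(\langle x',x\rangle)\Phi_j(\langle x,x''\rangle)\big]=\Phi_j(\langle x',x''\rangle)/N_j .
\end{equation}
Each monomial $s^j$ is a convex combination of $\Phi_0,\dots,\Phi_j$, in which the weight of $\Phi_j$ tends to one as $d\to\infty$. Hence $k=\sum_j\mu_j\Phi_j$ with $\mu_j\ge0$ and $\sum_j\mu_j=L+1$. Let $q=\lceil\alpha\rceil$. Since $L\ge2$, the coefficient $\mu_q$ is bounded away from zero.

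We also use hypercontractivity \cite{beckner}, tensorized over the inputs. It implies that for polynomials of bounded degree in $x_1,\dots,x_N$, any two $L^p$ norms with $1\le p<\infty$ are equivalent, with constants independent of $d$ and $N$. By Markov's inequality and a union bound, we get:
\begin{quote}
$(*)$ If $N$ polynomials of bounded degree each have $L^1$ norm $O(d^{-\epsilon})$, then with high probability all of them are at most $d^{-\epsilon/2}$ in absolute value.
\end{quote}

\emph{Step 1: moments at each coordinate.} For fixed $j\ge q$, put $T_j=\sqrt{N_j/N}\,(\Phi_j[X]-I)$. Let $m_n$ be the $n$th moment of the semicircle law on $[-2,2]$. We claim that
\begin{equation}\label{eq:moments}
\E(T_j^n)_{11}=m_n+O(d^{-\epsilon}),\qquad\E\big[(T_j^n)_{11}^2\big]=m_n^2+O(d^{-\epsilon}).
\end{equation}
Expand in closed walks from the root $1$, with no step from a vertex to itself. Group the walks by their pattern of repeated vertices. A pattern with $a$ non-root vertices and $e$ steps contributes $1+O(1/N)$ times its weight,
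\[
N^{a-e/2}\;\E\prod_{\text{steps }(i,i')}\sqrt{N_j}\,\Phi_j(s_{ii'}).
\]
Integrate out, by \eqref{eq:repro}, a non-root vertex that is visited once. If its two neighbors in the walk coincide, both steps disappear and the weight is unchanged. Otherwise the two steps merge, and the weight is $\sqrt{N/N_j}\le d^{-\epsilon}$ times that of the shorter walk.

Repeat until no such vertex remains. If the final walk is nonempty, then $e\ge2a+1$, so its weight is $O(N^{-1/2})$ by H\"older's inequality and hypercontractivity. The only patterns that survive are those reduced to the empty walk by moves of the first kind. These are the contour walks of rooted plane trees, and each has weight one. There are $m_n$ of length $n$. There are $m_n^2$ of length $2n$ that are at the root after $n$ steps. This proves \eqref{eq:moments}.

By \eqref{eq:moments} and $(*)$, $\max_i|(T_j^n)_{ii}-m_n|\to0$ in probability. Also $\E\|T_j\|^{2n}\le\E\tr T_j^{2n}\le C_nN$ for every $n$. Hence every fixed moment of $\|T_j\|$ is at most $d^{o(1)}$.

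\emph{Step 2: the eigenvalue equation.} Put $T=T_q$, $\tau=\sum_{j\ge q}\mu_j$ and $\nu=\mu_q\sqrt{N/N_q}$. Write
\[
K=K_0+\tau I+\nu T+K_1,\qquad K_0=\sum_{j<q}\mu_j\Phi_j[X],\qquad K_1=\sum_{j>q}\mu_j(\Phi_j[X]-I).
\]
By Step 1, with high probability the terms of $K_1$ with $j\le2q$ have norm at most $\nu d^{-1/2+o(1)}$. By orthogonality, the sum of the other terms has mean squared Frobenius norm at most $CN^2/N_{2q+1}\le C\nu^2/d$. So $\|K_1\|\le\nu d^{-1/3}$ with high probability.

Let $Y$ be the $N\times N'$ matrix of values of an orthonormal basis of the harmonics of degree less than $q$, and let $V$ be its column space. Here $N'\asymp d^{q-1}\le Nd^{-\epsilon}$. The matrix $K_0$ is positive semidefinite with range in $V\ne\R^N$, so its smallest eigenvalue is zero. By Weyl's inequality, $z=(\lambda_1-\tau)/\nu$ satisfies $|z|\le d^{o(1)}$. For every unit $v\in\ker(K-\lambda_1)$, we obtain
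\begin{equation}\label{eq:eig}
(T-z)v=v'+v'',\qquad v'\in V,\quad\|v'\|\le d^{o(1)},\quad\|v''\|\le d^{-1/3},
\end{equation}
with $v'=-K_0v/\nu$ and $v''=-K_1v/\nu$.

\emph{Step 3: the low degrees are negligible at each coordinate.} The rows of $Y$ are independent and isotropic, with squared norm $N'$. By the matrix Chernoff bound \cite{tropp}, $Y^\top Y\succeq(N/2)I$ except with probability at most $N'e^{-N/(8N')}$. On this event, the projection $\Pi_V$ onto $V$ satisfies $\|\Pi_VT^ne_i\|^2\le\frac2N\|Y^\top T^ne_i\|^2$. The right side is a nonnegative polynomial of bounded degree. By exchangeability, its mean is
\[
\frac2{N^2}\,\E\|Y^\top T^n\|_F^2\le\frac{2N'}N\,\E\|T\|^{2n}\le d^{-\epsilon}.
\]
By $(*)$, for each fixed $n\ge0$, with high probability,
\begin{equation}\label{eq:lowproj}
\max_i\|\Pi_VT^ne_i\|\le d^{-\epsilon}.
\end{equation}

\emph{Step 4: testing against Chebyshev polynomials.} Let $U_0=1$, $U_1(x)=x$ and $U_{n+1}=xU_n-U_{n-1}$. These polynomials are orthonormal for the semicircle law. The quotient $(U_n(x)-U_n(z))/(x-z)$ is a polynomial in $x$ with coefficients bounded by $d^{o(1)}$. So \eqref{eq:eig} and \eqref{eq:lowproj} give
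\[
\langle U_n(T)e_i,v\rangle=U_n(z)\,v_i+o(1),
\]
uniformly in $i$ and $v$. Fix $J$. By Step 1, the Gram matrix of the vectors $U_n(T)e_i$, $0\le n<2J$, tends to the identity, uniformly in $i$. Bessel's inequality yields
\[
v_i^2\sum_{n<2J}U_n(z)^2\le1+o(1).
\]
If $|z|\le2$, the identity $U_n^2-zU_nU_{n-1}+U_{n-1}^2=1$, evaluated at $z$, gives $U_n(z)^2+U_{n-1}(z)^2\ge1/2$. If $|z|>2$, then $|U_n(z)|\ge1$. In both cases the sum is at least $J/2$. Hence $\|v\|_\infty^2\le2/J+o(1)$, and $J$ is arbitrary.
\end{proof}

We now prove the theorem. With high probability $\max_{i\ne j}|s_{ij}|\le d^{-1/3}$, so the standing assumptions on the inputs hold. Fix an odd integer $n>3\alpha$. Let $a_\ell>0$ be the product of the coefficient of degree $n$ in $B_\ell$ and the linear coefficient of $H_{\ell-1}$. For a unit $v\in\ker(K-\lambda_1)$, project $\Gamma(v)$ onto degree $n$ on the left and onto degree one on the right. This gives
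\[
\Gamma'=\sqrt{a_\ell}\sum_iv_i\,x_i^{\otimes n}\otimes x_i,\qquad\sigma_j(\Gamma(v))\ge\sigma_j(\Gamma')\ \text{ for all }j .
\]
The Gram matrix of the $x_i^{\otimes n}$ is within $Nd^{-n/3}=o(1)$ of the identity in operator norm. Hence $\|\Gamma'\|_F^2=a_\ell+o(1)$. By Lemma~\ref{lem:deloc},
\[
\sigma_1(\Gamma')^2\le2a_\ell\Big\|\sum_iv_i^2x_ix_i^\top\Big\|_F\le2a_\ell\big(\|v\|_\infty^2+d^{-2/3}\big)^{1/2}\to0 .
\]
So $\sum_{j>r}\sigma_j(\Gamma(v))^2\ge a_\ell-o(1)$ for every fixed $r$. On the other hand, $\|\Gamma(v)\|_F^2\le\lambda_1\le L+1$. Therefore $\kappa_r(\Gamma(v))\ge a_\ell/(L+1)-o(1)$, uniformly in $v$. Lemma~\ref{lem:width} gives the theorem with $\varepsilon_0=\min_\ell a_\ell/(2(L+1))$. \qed

\end{document}
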